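# Safe Bayesian optimization at near-minimax cost for every noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) tunes control policies while keeping each experiment within unknown constraints. A recent scenario-based algorithm of Tokmak, Schön, and Baumann admits any measurement noise that can be simulated. However, its stopping time is not shown to be finite, and its risk is controlled one iteration at a time. With the same access to the noise, we give an algorithm that, with probability $1-\kappa$ over the whole run, stays safe, stops, and returns a $\delta$-optimal reachable parameter. The noise may be heteroscedastic and needs neither moments nor a density. We bound the number of experiments by a sum of scalar estimation costs over regions and accuracy levels. For Matérn and squared exponential kernels, we also prove a lower bound for each individual noise model. When the reward and the constraints have independent noise of the same law, the bounds determine the worst-case cost over finite domains up to logarithmic factors.

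## I. Introduction

Tuning a controller on hardware requires experiments that are both few and harmless. Safe BO algorithms such as SafeOpt [2], [3] grow a set of certified parameters and experiment only inside it. Their analysis usually assumes sub-Gaussian noise. Tokmak, Schön, and Baumann [1] replace this assumption with the ability to simulate the noise, and their main result [1, Theorem 2] asserts safety and reachable optimality.

That result leaves three questions. First, its proof bounds the violation probability of each iteration separately, whereas one wants to bound the probability of any violation. Second, its stopping time can be infinite, and [1, Remark 1] leaves the conditions for finite-time convergence open. Third, it does not say how many experiments a given noise model requires. This article addresses all three.

**Related work.** The bounds in [1]–[3] grow with the cardinality of the reachable set. Prajapat et al. [4, Theorem 1] remove this factor for sub-Gaussian noise and stop once $t\gtrsim\gamma_t^2/\delta^2$, where $\gamma_t$ is the maximum information gain. For a Matérn kernel of smoothness $\nu$ in dimension $n$, the rate $\gamma_t=\tilde O(t^{n/(2\nu+n)})$ of [5] turns this into $\tilde O(\delta^{-2(2\nu+n)/(2\nu-n)})$ experiments if $2\nu>n$, and gives no bound otherwise. More recently, [6] derives uniform regression bounds for several non-Gaussian noise classes, and [7] extends [1] to random functions with a per-iteration safety guarantee.

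Without constraints, lower bounds are known for Gaussian noise [8] and for the worst law in a moment class [9]. Repeated experiments are used against heteroscedastic noise in [10]. Closest in spirit, Kleinberg, Slivkins, and Upfal [11] show that Lipschitz bandits become easier when a known noise law has atoms, peaks, or jumps. In statistics, such gains are classical [12], [13] and are often described by the Hellinger distance between shifts of the noise [14]. That distance does not determine the cost of location estimation for all laws [15, Theorem 1.7], so we use a different quantity. We are not aware of earlier matching bounds for arbitrary individual noise models, even for unconstrained BO.

**Contribution.** Our results are as follows.

- **(C1)** We use scenarios to certify an estimator that halves a confidence interval under any noise law (Theorem 1).
- **(C2)** Building on (C1), we give a safe BO algorithm with whole-run safety, reachable optimality, and finite termination for every continuous kernel and every noise model. Its cost bound does not involve the cardinality of the domain (Theorem 2).
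- **(C3)** For Matérn and squared exponential kernels, we prove a lower bound that complements (C2) for each noise model (Theorem 3 and Corollary 1).

For example, the optimal Matérn cost is $\tilde\Theta(\delta^{-2-n/\nu})$ under Gaussian or Cauchy noise and $\tilde\Theta(\delta^{-1-n/\nu})$ under uniform noise. In general, it can be set by an accuracy level much coarser than $\delta$.

## II. Problem setting and preliminaries

We state the problem (Sec. II-A), define its minimax cost (Sec. II-B), and record the kernel property that we need (Sec. II-C). Unless stated otherwise, $c,C>0$ denote constants that depend only on the kernel and on $n$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\delta)$, with the confidence level and the number of constraints fixed. All selections are assumed measurable.

### A. Optimization problem

Let $\mathcal A\subseteq[0,1]^n$ be compact, let $h_0$ be the reward, and let $h_i$, $i\in\mathcal I_{\mathrm g}$, be finitely many constraints. Write $\mathcal I=\{0\}\cup\mathcal I_{\mathrm g}$. A parameter $a$ is *safe* if $h_i(a)\ge0$ for all $i\in\mathcal I_{\mathrm g}$. A non-empty compact set $S_0\subseteq\mathcal A$ of safe parameters is given. An experiment at $a$ returns $h_i(a)+\epsilon_i$ for all $i\in\mathcal I$. We adopt the assumptions of [1] and make the dependence of the noise on $a$ explicit.

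**Assumption 1.** For each $a\in[0,1]^n$ there is a law on $\mathbb R^{\mathcal I}$, with marginals $P_{a,i}$, from which we can draw independent samples. Given the past, the noise vector of an experiment at $a$ has this law.

**Assumption 2.** The kernel $k$ on $\mathbb R^n$ is continuous with $k(a,a)\le1$. Each $h_i$ lies in its reproducing kernel Hilbert space (RKHS), and $\|h_i\|_k\le B_i\le1$ for a known $B_i$.

The bounds by one are normalizations. With $d_k(a,a')=\|k(\cdot,a)-k(\cdot,a')\|_k$, every RKHS function satisfies $|g(a)|\le\|g\|_k$ and $|g(a)-g(a')|\le\|g\|_kd_k(a,a')$. Matérn and squared exponential (SE) kernels are scaled so that $k(a,a)=1$.

### B. Reachability and minimax cost

As in [1]–[3], define

$$R_\delta(S)=S\cup\bigcap_{i\in\mathcal I_{\mathrm g}}\{a\in\mathcal A\mid\exists a'\in S:\ h_i(a')-\delta-B_id_k(a,a')\ge0\}$$

and $\bar R_\delta(S_0)=\bigcup_{q\ge1}R_\delta^q(S_0)$. The stopping time in [1, Theorem 2] must satisfy

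$$t^\star\ge\frac{8\bar\beta_{t^\star}^2\,\gamma_{|\mathcal I|t^\star}\,(|\bar R_0(S_0)|+1)}{\log(1+\eta^{-2})\,\delta^2},\tag{1}$$

where $\eta$ is a regularization constant and $\bar\beta_t$ grows with the Euclidean norm of the first $t$ noise bounds. If these bounds stay above a positive constant, $\bar\beta_t^2$ grows at least linearly. Then (1) has no solution for small $\delta$.

Fix $k$, the noise model, $\delta,\kappa\in(0,1)$, and $B_i=1$. Let $T^\star(\mathcal A)$ be the least $T$ with the following property. For every $S_0$, some algorithm achieves, for all admissible $h$ and with probability at least $1-\kappa$, that it conducts at most $T$ experiments, all safe, and returns a safe $a^\star$ with

$$h_0(a^\star)\ge\sup_{\bar R_\delta(S_0)}h_0-\delta.$$

The algorithm may be randomized and may know the noise laws exactly. The *minimax cost* $T^\star$ is the supremum of $T^\star(\mathcal A)$ over finite $\mathcal A\subseteq[0,1]^n$.

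### C. Local approximation

For an integer $D\ge1$, set

$$K=4D+1,\qquad L=\lceil\log_2(2K/\delta)\rceil,\qquad r_j=2^{-j},$$

so that $\delta/(4K)<r_L\le\delta/(2K)$. Finite partitions $\mathcal Q_1,\dots,\mathcal Q_L$ of $[0,1]^n$ form a *scheme of order $D$* if each cell $Q\in\mathcal Q_j$ has a linear space $\mathcal P_Q$ of bounded functions on $Q$, of dimension at most $D$, such that

$$\|g\|_k\le1\ \Longrightarrow\ \exists p\in\mathcal P_Q:\ \sup_Q|g-p|\le r_j/K.\tag{2}$$

Our algorithm uses only $L$. The partitions enter the analysis alone. Local polynomial approximation has been used in kernel bandits before, for example in [16].

**Lemma 1 (Schemes).**

(a) Every continuous kernel has a scheme of order $1$.

(b) The Matérn kernel of smoothness $\nu>0$ has a scheme of order $\binom{n+\lfloor\nu\rfloor}{n}$ in which $\mathcal Q_j$ is a grid of cubes of side $\rho_j\asymp r_j^{1/\nu}$, independent of $\delta$.

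(c) The SE kernel has a scheme of order $O(\log^n(2/\delta))$ with one cell per level.

*Proof.* (a) Use constant functions and cells of $d_k$-diameter at most $r_j/5$.

(b) Here $\|g\|_k^2\asymp\int|\hat g(\xi)|^2(1+|\xi|^2)^{\nu+n/2}d\xi$ [17]. Let $\|g\|_k\le1$, $\rho\le1$, and $q=\lfloor\nu\rfloor+1$. Split $g$ at frequency $|\xi|=1/\rho$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\rho^\nu$, and the derivatives of order $q$ of the low-frequency part are bounded by $C\rho^{\nu-q}$. A Taylor polynomial of degree $q-1$ of the latter part therefore approximates $g$ within $C\rho^\nu$ on a cube of side $\rho$. Take $\rho_j=1/\lceil(CK/r_j)^{1/\nu}\rceil$.

(c) For lengthscale $\lambda$, the functions $e_\alpha(a)=e^{-|a|^2/(2\lambda^2)}(a/\lambda)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^n$, form an orthonormal basis of the RKHS [18]. With $x=|a|^2/\lambda^2$,

$$\sum_{|\alpha|\ge q}e_\alpha(a)^2=e^{-x}\sum_{b\ge q}\frac{x^b}{b!}\le\frac{(n/\lambda^2)^q}{q!}.$$

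Use the span of the $e_\alpha$ with $|\alpha|<q$, and set $D=q^n$. For $q=\lceil C\log(2/\delta)\rceil$, the error is at most $\delta/(4K^2)<r_L/K$. ∎

## III. Framework for resolving general noise

In [1], scenarios bound the noise itself, which does not shrink with more data. We instead use them to bound the error of an estimator. We define the cost of a noise law (Sec. III-A), show how to attain it (Sec. III-B), and build confidence intervals (Sec. III-C).

### A. The cost of a noise law

Fix a law $P$ on $\mathbb R$ and a radius $r>0$. A *scenario of size $m$* consists of $V\sim\mathcal U(-10r,10r)$ and an independent vector $\tilde\epsilon\sim P^{\otimes m}$. A Borel map $\psi:\mathbb R^m\to\mathbb R$ *succeeds* on the scenario if

$$|\psi(V\mathbf 1+\tilde\epsilon)-V|<r.$$

Let $m_P(r)$ be the least $m\ge1$ for which some $\psi$ succeeds with probability greater than $0.9$.

To make the search for $\psi$ finite, we use a *library* $\Psi$. For each $m$ and $r$, it provides a finite set $\Psi_{m,r}$ of Borel maps that includes the $m$ order statistics. Let $m_P^\Psi(r)\ge m_P(r)$ be the cost when $\psi$ must have the form $\psi_0-x$ with $\psi_0\in\Psi_{m,r}$ and $x\in\mathbb R$. The library may depend on $(a,i)$. For $P=P_{a,i}$, we write $m_{a,i}$ and $m_{a,i}^\Psi$.

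**Lemma 2 (Every law has finite cost).**

(a) If an interval of length $\sigma$ has $P$-mass at least $1/2$, then $m_P^\Psi(r)\le33(1+\sigma/r)^2$.

(b) If $P$ is supported on $[x,\infty)$ and $P([x,x+r))\ge q>0$, then $m_P^\Psi(r)\le\lceil3/q\rceil$.

(c) There is a fixed increasing sequence of libraries along which, for every $P$ and $r$, eventually $m_P^\Psi(r)=m_P(r)$.

*Proof.* (a) Some interval $(x-r,x]$ has mass $q\ge1/(2+2\sigma/r)$. Let $F$ be the distribution function and $p=(F(x-r)+F(x))/2$. By Hoeffding's inequality, the $\lceil pm\rceil$-th order statistic of $\tilde\epsilon$ misses $(x-r,x]$ with probability at most $2e^{-mq^2/2}$. This is below $0.1$ for $m=\lceil8/q^2\rceil$. Use this order statistic minus $x$.

(b) The sample minimum minus $x$ fails with probability at most $(1-q)^m\le e^{-3}$.

(c) For each $m$, enumerate the rational linear combinations of indicators of rational boxes in $\mathbb R^m$, and add them to the library one at a time. Under any Borel probability measure, every Borel $\psi$ is a limit in probability of such maps. Success is a strict inequality, so the limit inferior of their success probabilities is at least that of $\psi$. ∎

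### B. Scenario-based halving

Algorithm 1 turns an interval of radius $2r$ around $h_i(a)$ into one of radius $r$. Its first step is a scenario program in which a fraction of the scenarios may be discarded, in the spirit of [19]. The random shift is the classical averaging device for location problems, and the median is the usual way to boost confidence.

**Algorithm 1: Halving a confidence interval**

*Input:* $a$, $i$, radius $r$, center $\mu$, confidence level $\kappa'$.

1. For $m=1,2,\dots$, draw $J_m=\lceil800\log(8m^2|\Psi_{m,r}|/\kappa')\rceil$ scenarios of size $m$ for $P_{a,i}$. Stop at the first $m$ for which some $\psi=\psi_0-x$, with $\psi_0\in\Psi_{m,r}$ and $x\in\mathbb R$, succeeds on at least $85\%$ of them.
2. Repeat the following $\lceil13\log(2/\kappa')\rceil$ times. Conduct $m$ experiments at $a$ and collect the readings of $h_i$ in $y\in\mathbb R^m$. Draw a fresh $V\sim\mathcal U(-10r,10r)$ and record $\mu+\psi(y+(V-\mu)\mathbf 1)-V$.
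3. Return the median of the recorded values.

**Theorem 1 (Scenario-based halving).** Let Assumption 1 hold and let $|h_i(a)-\mu|\le2r$. Given the past, with probability at least $1-\kappa'$, Algorithm 1 conducts at most $\lceil13\log(2/\kappa')\rceil\,m_{a,i}^\Psi(r)$ experiments and returns a value within $r$ of $h_i(a)$.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function of $J$ independent samples has uniform error greater than $\varepsilon$ with probability at most $2e^{-2J\varepsilon^2}$. Apply it with $\varepsilon=1/40$ to $\psi_0(V\mathbf 1+\tilde\epsilon)-V$ for every $m$ and $\psi_0$. The total failure probability is at most $\sum_m\kappa'/(4m^2)<\kappa'/2$.

Outside this event, every empirical success frequency is within $0.05$ of the true probability, simultaneously for all offsets $x$. Thus step 1 stops at some $m\le m_{a,i}^\Psi(r)$, and the selected $\psi$ succeeds with probability at least $0.8$.

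Let $\theta=h_i(a)-\mu$ and $V'=V+\theta$. The error of a recorded value is $\psi(V'\mathbf 1+\epsilon)-V'$. The laws of $V'$ and $V$ have total variation (TV) distance $|\theta|/(20r)\le0.1$. Hence the recorded values are independently within $r$ of $h_i(a)$ with probability at least $0.7$ each. By Hoeffding's inequality, the median of $J=\lceil13\log(2/\kappa')\rceil$ of them fails with probability at most $e^{-0.08J}\le\kappa'/2$. ∎

### C. High probability confidence intervals

We propagate pointwise bounds to the whole domain by set membership, as in [21]. At iteration $t$, let $\mathcal D_{i,t}$ contain the pairs $(z,\mu)$ for which $h_i(z)$ has been resolved to radius $r_L$ around $\mu$. Define

$$\mathcal H_{i,t}=\{g:\ \|g\|_k\le B_i,\ |g(z)-\mu|\le r_L\ \ \forall(z,\mu)\in\mathcal D_{i,t}\}.$$

Let $\ell_{i,t}(a)$ and $u_{i,t}(a)$ be the minimum and maximum of $g(a)$ over $\mathcal H_{i,t}$. If this set is non-empty, they are attained by weak compactness and are $B_i$-Lipschitz in $d_k$. The width and the safe set are

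$$w_{i,t}=u_{i,t}-\ell_{i,t},\qquad S_t=S_0\cup\{a\in\mathcal A\mid\ell_{i,t}(a)\ge0\ \ \forall i\in\mathcal I_{\mathrm g}\}.\tag{3}$$

The next lemma limits how often a wide interval can be met in one cell. It is a sup-norm variant of the eluder argument of [22].

**Lemma 3 (Few wide intervals).** Let $Q\in\mathcal Q_j$, $s=\max\{r_j,Kr_L\}$, and $z_1,\dots,z_N\in Q$. Suppose that for each $q\le N$ there is a function $g_q$ with $\|g_q\|_k\le1$, $g_q(z_q)>s$, and $|g_q(z_b)|\le r_L$ for all $b<q$. Then $N\le DL$.

*Proof.* Set $\varepsilon=2s/K$ and consider the symmetric convex bodies

$$\mathcal K_q=\{p\in\mathcal P_Q:\ \sup_Q|p|\le2,\ |p(z_b)|\le\varepsilon\ \ \forall b\le q\}.$$

The approximant $p_q$ of $g_q$ from (2) belongs to $\mathcal K_{q-1}$ and satisfies $p_q(z_q)>s-s/K=2D\varepsilon$. In particular, $d=\dim\mathcal P_Q\ge1$ if $N\ge1$.

Choose linear coordinates whose first coordinate is $p(z_q)$. Volume ratios do not depend on this choice. Let $v$ be the $(d-1)$-dimensional volume of the section $\mathcal K_{q-1}\cap\{p(z_q)=0\}$, with $v=1$ if $d=1$. By symmetry and the Brunn–Minkowski inequality, no parallel section is larger, so $\operatorname{vol}\mathcal K_q\le2\varepsilon v$.

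On the other hand, $\mathcal K_{q-1}$ contains the two cones over this section with apexes $\pm p_q$. Thus $\operatorname{vol}\mathcal K_{q-1}\ge4D\varepsilon v/d\ge4\varepsilon v$, and each step at least halves the volume. Since $\varepsilon\ge2r_L$, we have $\mathcal K_N\supseteq r_L\mathcal K_0$. Therefore $2^{-N}\ge r_L^d\ge2^{-DL}$. ∎

## IV. Safe BO for every noise model

We present the algorithm in Sec. IV-A, prove its guarantees in Sec. IV-B, and derive the lower bound in Sec. IV-C.

### A. Algorithm

**Algorithm 2: Safe BO by successive halving**

*Input:* $k$, $\mathcal A$, $S_0$, $B_i$, $\delta$, $\kappa$, $L$, $\Psi$. Start with empty data sets. For $t=1,2,\dots$:

1. Compute $w_{i,t}$ and $S_t$ from (3). Abort if some $\mathcal H_{i,t}$ is empty.
2. Choose $(a,i)\in S_t\times\mathcal I$ maximizing $w_{i,t}(a)$.
3. If $w_{i,t}(a)\le\delta$, return $a^\star\in\arg\max_{a'\in S_t}\ell_{0,t}(a')$.
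4. Set $\mu=(\ell_{i,t}(a)+u_{i,t}(a))/2$.
5. For each $j\in\{1,\dots,L\}$ with $r_j<w_{i,t}(a)/2$, in increasing order, replace $\mu$ by the output of Algorithm 1 with radius $r_j$. The $q$-th call of the whole run uses $\kappa'=\kappa/(2q^2)$.
6. Add $(a,\mu)$ to the data set of $h_i$.

Step 5 starts from the interval that earlier data already provide. Most parameters therefore skip the coarse levels. This matters because, for a general law, a coarse level can cost more than a fine one (Sec. V-B).

### B. Safety and optimality

The cost of level $j$ for the function $h_i$ is

$$\Lambda_{i,j}^\Psi=\sum_{Q\in\mathcal Q_j}\ \sup_{a\in Q}\ m_{a,i}^\Psi(r_j).\tag{4}$$

We write $\Lambda_{i,j}$ for the same sum with $m_{a,i}$ in place of $m_{a,i}^\Psi$.

**Theorem 2 (Safety, optimality, and termination).** Let Assumptions 1 and 2 hold. Fix $\delta,\kappa\in(0,1)$, a library, and a scheme of order $D$, and let $N=|\mathcal I|DL\sum_j|\mathcal Q_j|$. With probability at least $1-\kappa$, Algorithm 2 has all of the following properties.

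- *Safety:* every experiment and the returned parameter are safe.
- *$\delta$-reachable optimality:* at termination, $\bar R_\delta(S_0)\subseteq S_t$ and $h_0(a^\star)\ge\ell_{0,t}(a^\star)\ge\sup_{\bar R_\delta(S_0)}h_0-\delta$.
- *Termination:* the number of experiments is finite and at most

$$DL\,\Big\lceil13\log\frac{4N^2}{\kappa}\Big\rceil\ \sum_{i\in\mathcal I}\sum_{j=1}^L\Lambda_{i,j}^\Psi.\tag{5}$$

The bound remains valid if the suprema in (4) run only over safe points of $\mathcal A$.

*Proof.* Say that a call of Algorithm 1 is *good* if the conclusion of Theorem 1 holds for it. As long as all calls are good, $h_i\in\mathcal H_{i,t}$ for all $i$.

The next call then meets the hypothesis of Theorem 1. Indeed, the first level $j$ in step 5 satisfies $w_{i,t}(a)/2\le r_{j-1}=2r_j$, by minimality of $j$ and because $w_{i,t}\le2$. Each later level inherits the hypothesis from the previous call. Level $L$ is always reached, since $w_{i,t}(a)/2>\delta/2\ge Kr_L$.

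Hence the $q$-th call is the first bad one with probability at most $\kappa/(2q^2)$. With probability at least $1-\kappa$, all calls are good, and we work on this event.

*Safety.* Since $\ell_{i,t}\le h_i$, every point of $S_t$ is safe.

*Termination.* Fix $i$, $j$, and $Q\in\mathcal Q_j$. Consider an iteration that selects $i$ and some $a\in Q$ and executes level $j$. Let $g^+,g^-\in\mathcal H_{i,t}$ attain $u_{i,t}(a)$ and $\ell_{i,t}(a)$, and set $g=(g^+-g^-)/2$. Then $\|g\|_k\le1$, and $|g|\le r_L$ at every parameter previously selected for $i$. Moreover,

$$g(a)=w_{i,t}(a)/2>\max\{r_j,Kr_L\}.$$

By Lemma 3, there are at most $DL$ such iterations. The run therefore makes at most $N$ calls, each with $\kappa'\ge\kappa/(2N^2)$. Each call is finite by Lemma 2(a), even if a supremum in (4) is infinite. Summing the bound of Theorem 1 over $i$, $j$, and $Q$ gives (5).

*Optimality.* At termination, $w_{i,t}\le\delta$ on $S_t$, so $\ell_{i,t}\ge h_i-\delta$ there. Suppose that $a\in R_\delta(S_t)\setminus S_t$. For each $i\in\mathcal I_{\mathrm g}$ there is then an $a'\in S_t$ with

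$$\ell_{i,t}(a)\ge\ell_{i,t}(a')-B_id_k(a,a')\ge h_i(a')-\delta-B_id_k(a,a')\ge0.$$

This gives $a\in S_t$, a contradiction. Thus $R_\delta(S_t)=S_t$. Since $R_\delta$ is monotone and $S_0\subseteq S_t$, we obtain $\bar R_\delta(S_0)\subseteq S_t$. Finally, $\ell_{0,t}(a^\star)\ge\ell_{0,t}(a)\ge h_0(a)-\delta$ for all $a\in S_t$. ∎

Thus finite-time convergence can be achieved without any condition on the noise beyond Assumption 1.

### C. A lower bound for each noise model

We now show that the terms of (4) are necessary. The idea is to extract from any BO algorithm one scalar estimator per cell. The first step turns a test into an estimator by a minimum distance construction of the type used in [23].

**Lemma 4 (From tests to estimators).** Let $0<\tau\le s$ and $0<r\le s/10$. Let $\phi:\mathbb R^m\to[0,1]$ be Borel, and set $G(\theta)=\mathbb E\,\phi(\theta\mathbf 1+\tilde\epsilon)$ with $\tilde\epsilon\sim P^{\otimes m}$. Suppose that $G$ is $(1/\tau)$-Lipschitz and that $G(0)-G(u)\ge1/2$ for all $u\in[s,2s]$. Then, for an absolute constant $C$,

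$$m_P(r)\le Cm\,\frac{s^2}{r^2}\log\frac{s^2}{r\tau}.$$

*Proof.* Let $\varepsilon=r/(24s)$. Every $v\in[r,20r]$ has an integer multiple $qv\in[s,2s]$, and $q\le2s/r$. Telescoping $G(0)-G(qv)$ yields an $x_v\in[0,2s]$ with

$$G(x_v)-G(x_v+v)\ge1/(2q)\ge6\varepsilon.\tag{6}$$

Take finite $\varepsilon\tau$-nets $X\subset[-s,3s]$ and $\Theta\subset[-10r,10r]$ with $|X|\le4s/(\varepsilon\tau)+1$. Let $J=\lceil\varepsilon^{-2}\log(40|X|)\rceil$. Split the readings of a scenario of size $mJ$ into blocks $y^{(1)},\dots,y^{(J)}\in\mathbb R^m$, and define

$$\hat G(x)=\frac1J\sum_{b=1}^J\phi(y^{(b)}+x\mathbf 1),\qquad\psi\in\arg\min_{\theta\in\Theta}\max_{x\in X}|\hat G(x)-G(\theta+x)|.$$

Given $V$, Hoeffding's inequality shows that, with probability at least $0.95$, $|\hat G(x)-G(V+x)|\le\varepsilon$ for all $x\in X$. On this event, the minimum above is at most $2\varepsilon$. Hence $|G(\psi+x)-G(V+x)|$ is at most $3\varepsilon$ on $X$ and at most $5\varepsilon$ on $[-s,3s]$.

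If $v=|\psi-V|\ge r$, the point $x=x_v-\min\{\psi,V\}$ lies in $[-s,3s]$ and contradicts (6). So $\psi$ succeeds on this event, and $m_P(r)\le mJ$. ∎

The second step hides one good parameter among many, as is standard in bandit lower bounds [8]. The usual likelihood comparison does not capture the cost of a general law. We replace it with small random perturbations of the reward, which make the response of the algorithm Lipschitz.

**Lemma 5 (Costs add over parameters).** Let $\kappa\le0.1$, and let the reward noise be independent of the constraint noise at each parameter. Let $s\ge3\delta$ and $Z=\{z_0\}\cup Z'$, where $z_0\notin Z'$ and $|Z'|=M\ge1$. Suppose that

1. on the domain $Z$, some admissible constraints make $z_0$ safe and give $\bar R_\delta(\{z_0\})=Z$;
2. every $v\in\mathbb R^Z$ with $\|v\|_2\le3s$ is the restriction of a function of RKHS norm at most one.

Then, for every $r\le s/10$,

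$$T^\star(Z)\ge\frac{c\,(r/s)^2}{\log(Ms/r)}\sum_{z\in Z'}m_{z,0}(r).$$

*Proof.* Fix these constraints and $S_0=\{z_0\}$. Take an algorithm that is correct with budget $T$, and stop it without output if it requests more than $T$ experiments.

Let $\tau=s/(8\sqrt M)$ and draw independent $W_z\sim\mathcal U(-\tau,\tau)$ for $z\in Z'$. The *null instance* has $h_0(z_0)=s/2$ and $h_0(z)=W_z$. For $z\in Z'$ and $u\in[s,2s]$, the *alternative $(z,u)$* adds $u$ to $h_0(z)$. All these vectors have Euclidean norm at most $s/2+s/8+2s<3s$, so they are admissible.

Under the null instance, $z_0$ beats every other point by at least $3s/8>\delta$. Under an alternative, $z$ beats $z_0$ by at least $3s/8$. The algorithm thus returns $z_0$ with probability at least $0.9$ under the null instance and at most $0.1$ under each alternative.

Let $N_z$ be the number of experiments at $z$, and let $n_z=\lfloor10\,\mathbb E_0N_z\rfloor$. Here $\mathbb E_0$ refers to the null instance and includes the average over $W$. Then $\sum_zn_z\le10T$. Let $E_z$ be the event that $z_0$ is returned and $N_z\le n_z$. By Markov's inequality, its null probability is at least $0.8$.

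For $y\in\mathbb R^{n_z}$, simulate the algorithm with $y_1+W_z,\dots,y_{n_z}+W_z$ as the successive reward readings at $z$. Generate everything else, including $W$, as in the null instance, and abort if more readings at $z$ are requested. Let $\phi(y)$ be the probability of $E_z$ in this simulation.

By the independence assumption, the function $G(\theta)$ of Lemma 4, with $P=P_{z,0}$, is the probability of $E_z$ when $h_0(z)=W_z+\theta$. Thus $G(0)\ge0.8$ and $G(u)\le0.1$ on $[s,2s]$. In particular, $G$ is not constant, so $n_z\ge1$. Also, $G(\theta)$ is the average of a fixed $[0,1]$-valued function over $[\theta-\tau,\theta+\tau]$, so it is $(1/\tau)$-Lipschitz.

Lemma 4 gives $m_{z,0}(r)\le Cn_z(s/r)^2\log(Ms/r)$. Summing over $z$ proves the claim. ∎

**Theorem 3 (Lower bound).** Let $k$ be a Matérn or SE kernel, with the scheme of Lemma 1(b) or (c). There are $c,\delta_0>0$ and an integer $j_0$, depending only on $k$ and $n$, such that the following holds. For every noise model in which the reward noise is independent of the constraint noise, every $\delta\le\delta_0$, and every $\kappa\le0.1$,

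$$T^\star\ge\frac{c}{K^2L}\ \max_{j_0\le j\le L}\Lambda_{0,j}.$$

*Proof.* Let every constraint equal $k(\cdot,0)$. This function has norm one and is at least some $g_0>0$ on $[0,1]^n$. If $\delta\le g_0/2$, the operator $R_\delta$ permits every step of $d_k$-length at most $g_0/2$.

Fix $j\in[j_0,L]$ and set $r=r_j$ and $s=\max\{10r_j,3\delta\}$. Then $10\le s/r\le12K$. Choose any point $z_Q$ in each cell $Q\in\mathcal Q_j$. It suffices to prove the bound with $\sum_Qm_{z_Q,0}(r)$ in place of $\Lambda_{0,j}$ and then take the supremum over these choices.

*Matérn kernel.* Let $\chi$ be smooth and supported in $(-1/2,1/2)^n$, with $0\le\chi\le1=\chi(0)$. If the points of $Z$ are $\rho$-separated in the maximum norm, with $\rho\le1$, then

$$\Big\|\sum_{z\in Z}v_z\,\chi\big((\cdot-z)/\rho\big)\Big\|_k\le C\rho^{-\nu}\|v\|_2.\tag{7}$$

Indeed, the supports are disjoint, so the Sobolev norm of integer order $q$ is at most $C_q\rho^{n/2-q}\|v\|_2$. Hölder's inequality in the frequency domain extends this to the order $\nu+n/2$.

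Since $K$ is constant and $\rho_j^\nu\asymp r\asymp s$, there is a constant integer $b$ such that separation $b\rho_j$ implies condition 2 of Lemma 5. Here $j_0$ is large enough that $b\rho_j\le1$.

Group the cubes by their grid indices modulo $b+1$. The chosen points in each group are $b\rho_j$-separated. One group $Z$ carries at least a fraction $(b+1)^{-n}$ of $\sum_Qm_{z_Q,0}(r)$. For $j_0$ large enough, $Z$ has at least two points, and neighboring points of $Z$ are within $d_k$-distance $g_0/2$. Condition 1 then holds for every choice of $z_0\in Z$.

Choose $z_0$ with the smallest cost, so that removing it loses at most half of the sum. Since $M\le\rho_j^{-n}$, we have $\log(Ms/r)\le CL$, and Lemma 5 gives the claim.

*SE kernel.* There is one cell, with chosen point $z$. Take $z_0\in[0,1]^n$ at a fixed distance from $z$, small enough that $d_k(z,z_0)\le g_0/2$. Every $v\in\mathbb R^2$ has an interpolant of norm at most $\|v\|_2/\sqrt{1-k(z,z_0)}$. Condition 2 therefore holds for large $j_0$ and small $\delta_0$. Apply Lemma 5 with $M=1$ and $\log(s/r)\le CL$. ∎

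**Corollary 1 (Minimax cost).** In the setting of Theorem 3, suppose also that $P_{a,i}=P_{a,0}$ for all $a$ and $i$, and write $\Lambda_j=\Lambda_{0,j}$. Then

$$\frac{c}{K^2L}\max_{j_0\le j\le L}\Lambda_j\ \le\ T^\star\ \le\ C|\mathcal I|DL^2\log\frac{|\mathcal I|}{\delta\kappa}\ \max_{1\le j\le L}\Lambda_j,$$

with constants that do not depend on the noise. If $\Lambda_j<\infty$ for $j<j_0$, then, as $\delta\to0$,

$$T^\star=\tilde\Theta\Big(\max_{1\le j\le L}\ \sum_{Q\in\mathcal Q_j}\ \sup_{a\in Q}\ m_{a,0}(2^{-j})\Big).\tag{8}$$

*Proof.* On a finite domain, only finitely many pairs of laws and radii occur. By Lemma 2(c), a large enough library has $m^\Psi=m$ for all of them. Theorem 2 then gives the upper bound, and Theorem 3 gives the lower bound. The terms with $j<j_0$ do not depend on $\delta$, and $D$, $K$, and $L$ are at most polylogarithmic in $1/\delta$. ∎

By Lemma 2(a), the finiteness condition holds for every homoscedastic law and whenever the interquartile ranges are bounded. No continuity of the noise in $a$ is needed.

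**Remark 1 (Scope).** The lower bound concerns the worst finite domain and charges only the reward noise. If the constraints are much noisier than the reward, (5) remains valid, but we do not claim that it is tight. For a completely arbitrary law, the library size needed in Corollary 1 depends on the law, and we do not bound it. Theorem 2 itself holds for every library.

## V. Explicit rates

We evaluate (8) for laws with a density (Sec. V-A) and for heteroscedastic and discrete noise (Sec. V-B), and then discuss computation (Sec. V-C). The kernel is Matérn, and the assumptions of Corollary 1 hold throughout.

Let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. The Hellinger distance $H$ is a metric and satisfies $H^2\le\mathrm{TV}\le\sqrt2H$. Write $P_{+u}$ for the shift of $P$ by $u$, and $H(u)=H(P,P_{+u})$. The function $H(u)$ is even and subadditive.

By the random shift in the proof of Theorem 1, $m=m_P(r)$ readings locate any $\theta\in[-2r,2r]$ with error less than $r$ with probability at least $0.8$. For $u\in[2r,4r]$, the laws of the readings under $\theta=\pm u/2$ thus have TV distance at least $0.6$. Their squared Hellinger distance is at most $mH^2(u)$, so

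$$m_P(r)\ge0.18/H^2(u)\qquad\text{for all }u\in[2r,4r].\tag{9}$$

### A. Noise with a density

**Corollary 2 (Hellinger formula).** Let the noise be homoscedastic with a law $P$ that has a density. Suppose that, for some $\beta\in(0,1]$ and $C_P<\infty$, $\mathrm{TV}(P,P_{+u})\le C_P|u|^\beta$ for all $u$ and $P(|\epsilon|>x)\le C_Px^{-\beta}$ for all $x>0$. Then

$$T^\star=\tilde\Theta\Big(\sup_{\delta\le u\le1}\frac{u^{-n/\nu}}{H^2(u)}\Big),$$

with constants that may depend on $P$. Algorithm 2 attains the upper bound on every compact domain with one library that does not depend on $P$. If the density is unimodal, both $T^\star$ and $T^\star([0,1]^n)$ are $\tilde\Theta(\delta^{-n/\nu}/H^2(\delta))$.

*Proof.* Constants in this proof may depend on $P$. For $u>0$ we have $\mathrm{TV}(P,P_{+u})\ge\sup_xP((x-u,x])$, so $H(u)\ge c\min\{u,1\}$.

*Lower bound.* Each $u\in[\delta,4r_{j_0}]$ lies in $[2r_j,4r_j]$ for some $j\in[j_0,L]$. Apply (9) and Theorem 3. Larger $u$ contribute only a constant.

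*The library.* For $r\le1/2$, set $A=\lceil\exp(\log^2(2/r))\rceil$. Consider all histogram densities on $[-A,A)$ with bins of length $1/A$ and bin masses in $A^{-3}\mathbb Z$. For each of them, add to $\Psi_{m,r}$ the maximum likelihood location estimator over the grid $\Theta=A^{-1}\mathbb Z\cap[-10r,10r]$.

Truncating $P$, averaging over bins, and rounding the masses cost $O(A^{-\beta})$, $O(A^{-\beta})$, and $O(A^{-1})$ in TV, respectively. So one of these histograms, $\tilde P$, satisfies $\mathrm{TV}(P,\tilde P)\le CA^{-\beta}$.

*Upper bound.* Let $H_r=\inf_{r/2\le u\le20r}H(u)\ge cr$ and $m=\lceil8H_r^{-2}\log A\rceil$. Since $A$ grows faster than every power of $1/r$, the triangle inequality gives $H(\tilde P,\tilde P_{+u})\ge H_r/2$ on this range of $u$ for small $r$.

Given $V$, choose $v\in\Theta$ with $|v-V|\le1/A\le r/2$. Replacing the law of the readings by $\tilde P_{+v}^{\otimes m}$ costs at most $CmA^{-\beta}$ in TV, which tends to zero with $r$. Under this law, apply Markov's inequality to the square root of the likelihood ratio. A given grid point at distance at least $r/2$ from $v$ matches or exceeds the likelihood of $v$ with probability at most $(1-H_r^2/4)^m\le A^{-2}$. There are at most $10A+1$ grid points.

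Hence $m_P^\Psi(r)\le C\log^2(2/r)/H_r^2$ for small $r$, and Lemma 2(a) covers the remaining radii. Consequently,

$$\Lambda_{i,j}^\Psi\le CL^2\sup_{r_j/2\le u\le20r_j}\frac{u^{-n/\nu}}{H^2(u)}.$$

Values $u>1$ contribute a constant. Any $u\in[r_L/2,\delta)$ has an integer multiple $qu\in[\delta,2\delta]$ with $q\le16K$, and $H(u)\ge H(qu)/q$. Theorem 2 now gives the upper bound.

*Unimodal densities.* The superlevel sets $I_x$ of the square root of the density are nested intervals, and

$$1-H^2(u)=\int_0^\infty\!\!\int_0^\infty|I_x\cap(I_y+u)|\,dx\,dy.$$

Each overlap is non-increasing in $u\ge0$. So $H$ is non-decreasing, and the supremum is attained at $u=\delta$.

For the lower bound on the cube, we adapt the construction of [8]. The constraints from Theorem 3 make the whole cube reachable. By (7), there are $M\ge c\delta^{-n/\nu}$ disjointly supported bumps of height $3\delta$, each of norm at most one. For small $\delta$, $M\ge30$.

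Take a correct algorithm with budget $T$, stopped as in Lemma 5. Under $h_0=0$, some support $U$ receives at most $3T/M$ experiments in expectation and contains the output with probability at most $3/M$. Let $m=\lfloor30T/M\rfloor$. The event of returning a point outside $U$ after at most $m$ experiments in $U$ has probability at least $0.7$ under $h_0=0$. It has probability at most $0.1$ under the bump on $U$.

Stop the algorithm before its $(m+1)$-th experiment in $U$. Experiments outside $U$ have the same law under both rewards, and each experiment in $U$ has Hellinger affinity at least $1-H^2(3\delta)$. By backward induction over the experiments, the two stopped transcripts have affinity at least $(1-H^2(3\delta))^m$. Therefore

$$0.6^2\le2mH^2(3\delta)\le18mH^2(\delta),$$

which gives $T\ge cM/H^2(\delta)$. ∎

The classical orders of $H^2(u)$ as $u\to0$ [12] give the following costs.

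| Noise law | $H^2(u)$ | Minimax cost, up to logarithms |
|---|---|---|
| Gaussian, Student's $t$, Cauchy | $u^2$ | $\delta^{-2-n/\nu}$ |
| Uniform, exponential | $u$ | $\delta^{-1-n/\nu}$ |
| Gamma with shape $\alpha\in(0,2)$ | $u^\alpha$ | $\delta^{-\alpha-n/\nu}$ |

By Lemma 2(a) and (b), the library of order statistics alone attains every rate in this table.

### B. Heteroscedastic and discrete noise

**Heteroscedastic heavy-tailed noise.** Let the noise be $\sigma(a)\xi$, where $\xi$ has a Student's $t$ or Cauchy law. Lemma 2(a) and (9) give $m_{a,0}(r)\asymp1+\sigma(a)^2/r^2$. If $\sigma$ is continuous and not identically zero, (4) is comparable to a rescaled upper Riemann sum, and for small $\delta$,

$$T^\star=\tilde\Theta\Big(\delta^{-2-n/\nu}\int_{[0,1]^n}\sigma(a)^2\,da\Big).$$

For the noise scale $\sigma(a)=|a|/5$ and the smoothness $\nu=3/2$ used in [1], with $n=1$, the cost is $\tilde\Theta(\delta^{-8/3})$. For comparison, [4] gives $\tilde O(\delta^{-4})$ for this kernel under sub-Gaussian noise, although it needs no sampler.

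**Discrete noise.** Let $P$ be uniform on $\{u,2u,\dots,1\}$, where $1/u$ is an integer and $\delta\le u\le4r_{j_0}$. For $r<u/20$, one reading modulo $u$ determines $V$, so $m_P(r)=1$. Lemma 2(b) gives $m_P(r)\le\lceil3/r\rceil$ for all $r\le1$. Since $H^2(u)=u$, (9) gives $m_P(r)\ge0.18/u$ for $r\in[u/4,u/2]$. The two-sided bound of Corollary 1 thus yields, uniformly in $u$,

$$T^\star=\tilde\Theta\big(\delta^{-n/\nu}+u^{-1-n/\nu}\big).$$

For $u=\delta^\theta$ with $n/(n+\nu)<\theta<1$, the second term dominates. The cost is then set by an intermediate accuracy level, although one reading suffices at the finest level. The maximum over levels in (8) is therefore necessary.

### C. Computational complexity

Scenarios require no experiments, and their number $J_m$ grows only logarithmically with the library size and with $1/\kappa'$. For order statistics, step 1 of Algorithm 1 amounts to sorting the scenario errors and sliding a window of length $2r$ over them. Each bound $\ell_{i,t}(a)$ or $u_{i,t}(a)$ is the value of a finite-dimensional convex program [21]. The larger libraries of Lemma 2(c) and Corollary 2 establish how few experiments suffice, but we do not claim that they can be searched efficiently.

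## VI. Conclusions

Access to noise samples is enough for safe BO to stay safe over the whole run and to stop at a $\delta$-optimal reachable parameter. We obtained this by certifying estimators with scenarios (C1) and refining confidence intervals level by level (C2). For Matérn and SE kernels with independent, identically distributed noise across the reward and the constraints, the resulting cost is minimax optimal up to logarithmic factors for each noise model (C3). Open problems include closing the logarithmic gap, treating constraints that are noisier than the reward, and finding the cost of an arbitrary law on a fixed continuous domain.

## References

[1] A. Tokmak, T. B. Schön, and D. Baumann, "Safe Bayesian optimization across noise models via scenario programming," *IEEE Control Systems Letters*, 2025, arXiv:2512.11580.

[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

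[3] F. Berkenkamp, A. Krause, and A. P. Schoellig, "Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics," *Machine Learning*, 2023.

[4] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562.

[5] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," *AISTATS*, 2021.

[6] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer, "On uniform error bounds for kernel regression under non-Gaussian noise," arXiv:2605.09757.

[7] A. Tokmak, T. Karvonen, T. B. Schön, and D. Baumann, "Safe learning-based control via function-based uncertainty quantification," arXiv:2604.01173.

[8] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

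[9] S. R. Chowdhury and A. Gopalan, "Bayesian optimization under heavy-tailed payoffs," *NeurIPS*, 2019.

[10] A. Makarova, I. Usmanova, I. Bogunovic, and A. Krause, "Risk-averse heteroscedastic Bayesian optimization," *NeurIPS*, 2021.

[11] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008, arXiv:0809.4882.

[12] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[13] P. Hall and I. Van Keilegom, "Nonparametric 'regression' when errors are positioned at end-points," *Bernoulli*, 2009.

[14] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Annals of Statistics*, 1991.

[15] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730.

[16] S. Shekhar and T. Javidi, "Multi-scale zero-order optimization of smooth functions in an RKHS," arXiv:2005.04832.

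[17] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[18] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[19] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *Journal of Optimization Theory and Applications*, 2011.

[20] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 1990.

[21] P. Scharnhorst, E. T. Maddalena, Y. Jiang, and C. N. Jones, "Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach," *IEEE Transactions on Automatic Control*, 2023.

[22] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[23] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, 1985.
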